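# Subsampled Majorization-Minimization for Generalized Lasso Paths with Near-Optimal Gradient Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path algorithms for the generalized lasso with a non-quadratic loss typically return to the full data set at every tuning value. We determine how much of this work is necessary. Let the loss be a $\mu$-strongly convex average of $n$ convex $L$-smooth terms, let $\kappa=L/\mu$, and let $\Delta$ bound its decrease from the origin. Let each of $d$ tuning parameters range over a factor of two. For fixed $d$ and up to logarithmic factors, solving the problem to accuracy $\varepsilon$ at all tuning values simultaneously takes

$$n+N\sqrt{n\kappa}+N^d\sqrt{\kappa\min(n,\kappa)},\qquad N=\sqrt{\Delta/\varepsilon},$$

gradient evaluations of individual terms. Computations that do not access the loss are not counted. The upper bound holds with high probability for all structural matrices. The lower bound holds for randomized algorithms in high dimension, once $\kappa$ and $N$ exceed constants, and already for lasso penalties. Thus, when $\kappa\le n$ and $\varepsilon=\kappa\Delta/n$, a whole path, or even a two-parameter surface, costs only a polylogarithmic number of passes over the data. With three parameters this fails. For logistic and Cox regression with bounded linear predictors and sample size at least a constant times the rank of the design, the rank replaces $\kappa$ in the upper bound, and strong convexity is not needed.

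## 1 Introduction

The generalized lasso (Tibshirani and Taylor, 2011) expresses fusion, trend filtering and feature aggregation through an $\ell_1$ penalty on linear combinations of the coefficients. We allow $d$ tuning parameters and consider

$$\underset{\beta\in\Omega}{\text{minimize}}\quad F_\lambda(\beta)=f(\beta)+\sum_{j=1}^d\lambda_j\|D_j\beta\|_1. \tag{1}$$

Here $f$ is a convex loss computed from $n$ observations, the $D_j$ are structural matrices, and $\Omega=\mathbb R^p$ unless stated otherwise. The usual problem has $d=1$. The sparse fused lasso and the tree-guided aggregation of Yan and Bien (2021) have $d=2$. Since $\lambda$ is chosen after fitting, solutions are wanted for all $\lambda$.

For squared error, the Gram matrix summarizes the data for every $\lambda$, and least angle regression typically delivers the lasso path at the cost of one least squares fit (Efron et al., 2004). For other losses, Zhou and Wu (2014) follow the path by a differential equation. The MM-DUST algorithm of Chen and Chen (2025) majorizes the loss by a quadratic and minimizes the surrogate in the dual space. Its dual updates do not involve $n$, so the dependence on the sample size is confined to the majorization steps. Each of these still needs a full gradient. For strongly convex losses and a sufficient dual budget, their analysis gives uniform coefficient error $\delta$ after order $\delta^{-2}$ passes over the data. This raises the question of how often the data must be revisited, and whether a path for a general loss can cost as little as one fit.

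The best general guarantee we know combines two lines of work. A grid of order $N=\sqrt{\Delta/\varepsilon}$ points suffices for accuracy $\varepsilon$, where $\Delta$ is the scale of the loss (Giesen et al., 2012; Mairal and Yu, 2012; Ndiaye et al., 2019). One grid point costs $\tilde O(n+\sqrt{n\kappa})$ individual gradients (Allen-Zhu, 2017; Lan et al., 2019), which is optimal for a single problem (Woodworth and Srebro, 2016). Here $\tilde O$ hides logarithmic factors. The product still contains one pass per grid point. The faster rates of Dong et al. (2025) require a differentiable path, whereas the paths of (1) have kinks. Schmidt et al. (2017, Section 4.4) suggest reusing stored gradients across $\lambda$ as a warm start. Mavrothalassitis et al. (2024) reuse gradients in a different sequence of problems, in which the sample grows.

We show that the term $n$ need only be paid once, and we find what each further grid point costs. For a strongly convex average of smooth convex terms with condition number $\kappa\le n$, the answer is as follows, up to logarithmic factors. The lower bounds need high dimension and $\kappa$, $N$ above constants.

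| Tuning parameters | One solve per grid point | Optimal cost (Theorem 3.2) | Optimal cost at $\varepsilon=\kappa\Delta/n$ |
|---|---|---|---|
| $d=1$ | $nN$ | $n+N\sqrt{n\kappa}$ | $n$ |
| $d=2$ | $nN^2$ | $n+N^2\kappa$ | $n$ |
| $d\ge3$ | $nN^d$ | $n+N^d\kappa$ | $\kappa(n/\kappa)^{d/2}$ |

Our algorithm, MM-RELAY, keeps the majorize-then-dualize structure of MM-DUST and adds three ingredients.

1. The radius of the dual box becomes a variable, so that the step in $\lambda$ adapts itself. This uses the parametrization of monotone graphs due to Minty (1962).
2. The gradient in the majorizer is updated from subsamples, as in SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). The batch size is proportional to the squared step. Step-dependent batches appear in nonconvex optimization (Arjevani et al., 2020; Zhou, 2026). In our setting the resulting noise telescopes along every sample path, which gives the optimal dependence on $\kappa$.
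3. Gradient estimates are handed from coarse to fine tuning grids, in the manner of multilevel Monte Carlo (Giles, 2008; Carlon et al., 2020).

To our knowledge, this is the first general guarantee for (1) whose cost per grid point is polynomially below one pass, and the first matching lower bound.

Section 2 introduces the modified dual problem. Section 3 gives the algorithm and the complexity theorems. Section 4 treats logistic and Cox regression, and Section 5 discusses limitations. The proofs are in the Supplement.

## 2 Primal & Dual Problems with an Elastic Box

### 2.1 Approximate Paths

Write $g(\beta)=(\|D_j\beta\|_1)_{j\le d}$ and $V(\lambda)=\inf_\Omega F_\lambda$. The function $V$ is concave. Absorbing a scale into each $D_j$, we take $\lambda\in[1,2]^d$; wider ranges are discussed in Section 3.4. Throughout, $0\in\Omega$, and $\Delta$ is a known number with

$$f(0)-\inf_\Omega f\le\Delta,\qquad 0<\varepsilon\le\Delta,\qquad N=\sqrt{\Delta/\varepsilon}.$$

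For the averaged logistic loss one can take $\Delta=\log2$.

An **$\varepsilon$-path** is a map $\lambda\mapsto\beta(\lambda)\in\Omega$ that can be evaluated without further access to $f$ and satisfies

$$F_\lambda(\beta(\lambda))-V(\lambda)\le\varepsilon\qquad\text{for all }\lambda\in[1,2]^d.$$

The number $d$ is fixed, and unspecified constants may depend on it.

### 2.2 Elastic Penalty and Its Dual

A uniform grid in $\lambda$ is too coarse where $g$ changes quickly along the path. We therefore index the path by an auxiliary parameter $t\in[-1,2]^d$ and define the convex penalty

$$\psi_t(\beta)=\max_{\lambda\in[1,2]^d}\Big\{\lambda^\top g(\beta)-\frac\Delta2\|\lambda-t\|^2\Big\},\qquad P_t=f+\psi_t. \tag{2}$$

The maximizer is $\Lambda_t(\beta)=\Pi(t+g(\beta)/\Delta)$, where $\Pi$ is the projection onto $[1,2]^d$. We call $\beta\in\Omega$ **$\eta$-accurate at $t$** if $F_\Lambda(\beta)-V(\Lambda)\le\eta$ for $\Lambda=\Lambda_t(\beta)$.

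**Lemma 2.1.**

*(a) If $\beta$ is $\eta$-accurate at $t$, then for every $t'$,*

$$P_{t'}(\beta)-\inf_\Omega P_{t'}\le\eta+\tfrac\Delta2\|t-t'\|^2.$$

*(b) Suppose that every node $t$ of a cubic grid of mesh $h$ on $[-1,2]^d$ carries a point $\beta_t$ that is $\eta$-accurate at $t$, where $\eta\le\Delta$. Then every $\lambda\in[1,2]^d$ is a convex combination $\sum_tw_t\Lambda_t(\beta_t)$ over the corners of one grid cell. For any such weights,*

$$F_\lambda\Big(\sum_tw_t\beta_t\Big)-V(\lambda)\le\eta+d\Delta h^2/8.$$

The new penalty changes the dual problem only slightly. Suppose $\Omega=\mathbb R^p$, the loss is majorized at $\beta_k$ with curvature $LI_p$ and gradient $v$, and $\tilde y=L\beta_k-v$. The dual of the surrogate problem is

$$\underset{u,\ \lambda\in[1,2]^d}{\text{minimize}}\quad\frac1{2L}\Big\|\tilde y-\sum_jD_j^\top u_j\Big\|^2+\frac\Delta2\|\lambda-t\|^2\quad\text{s.t. }\|u_j\|_\infty\le\lambda_j\text{ for all }j, \tag{3}$$

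and the primal solution is $(\tilde y-\sum_jD_j^\top u_j)/L$. For $d=1$ this is the dual problem of Chen and Chen (2025) with one more variable, the radius of the box. It does not involve the data.

## 3 Primal-Dual Iterations with Majorization & Subsampling

### 3.1 Motivating Example

Let $f=n^{-1}\sum_if_i$, where each $f_i$ is convex and $L$-smooth on $\mathbb R^p$. For a uniformly drawn index $i$, the vector $Z=\nabla f_i(\beta')-\nabla f_i(\beta)$ is unbiased for the change in $\nabla f$. By cocoercivity, it satisfies $\|Z\|^2\le LZ^\top(\beta'-\beta)$. Our algorithm uses only these two properties. We state them in a form that also covers singular designs and the Cox model.

**(A1)** The set $\Omega$ is $\mathbb R^p$, or is compact and convex. We have $f(\beta)=\phi(T\beta)$ for a known matrix $T$, where $\phi$ is differentiable and $\mu$-strongly convex on $T\Omega$.

**(A2)** For $\beta,\beta'\in\Omega$ we can draw a random vector $Z(\beta,\beta')$ with

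$$\mathbb EZ=\nabla\phi(T\beta')-\nabla\phi(T\beta),\qquad \|Z\|^2\le L\,Z^\top T(\beta'-\beta)\quad\text{almost surely}.$$

A draw costs one unit and an exact gradient costs $n$ units. Let $\kappa=L/\mu\ge1$. In the example above, $T=I_p$.

An informal count explains the table in Section 1. By Lemma 2.1(a), a move across $k$ grid cells opens an objective gap of order $k^2\varepsilon$. We will close this gap, while maintaining the gradient estimate, with about $\kappa k^2$ draws. That is cheaper than a full gradient up to $k=\sqrt{n/\kappa}$. There are $(N/k)^d$ moves of length $k$. The longest moves therefore dominate when $d=1$, all lengths contribute equally when $d=2$, and the shortest dominate when $d\ge3$.

### 3.2 Proposed Algorithm

Given $\beta_k$ and an estimate $v_k$ of $\nabla\phi(T\beta_k)$, the minimization step is

$$\beta_{k+1}\in\arg\min_{\beta\in\Omega}\Big\{v_k^\top T\beta+\frac L2\|T(\beta-\beta_k)\|^2+\psi_t(\beta)\Big\}. \tag{4}$$

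A minimizer exists, because either $\Omega$ is compact or the objective is convex, piecewise quadratic and bounded below. We take (4) to be solved exactly.

Assume $\kappa\le n$, and fix a failure probability $\alpha\in(0,1)$. Let $Q$ be the smallest power of two that is at least $\frac32\sqrt d\,N$. Let $2^J$ be the largest power of two that is at most $\min(Q,\sqrt{n/\kappa})$. Put

$$I=\lceil\log_2N^2\rceil,\qquad u=\log\frac{3\{I+1+(Q+1)^d\}}{\alpha},\qquad K=256(J+1)\{2+\log(16n)\}u^2.$$

The nodes are $z\in\{0,\dots,Q\}^d$, placed at $t(z)=2\cdot\mathbf 1-3z/Q$. The **level** of $z$ is the largest $\ell\le J$ such that $2^\ell$ divides all its coordinates. Each $z\ne0$ has a **parent**:

- If $\ell<J$, round each coordinate down to a multiple of $2^{\ell+1}$.
- If $\ell=J$, subtract $2^J$ from the first nonzero coordinate.

In both cases, each coordinate of the parent differs from that of $z$ by at most $2^\ell$.

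> **Algorithm 1: Descend$(t,\beta_0,v_0,\eta)$.**
> Set $\rho=\sqrt{2\mu\eta}/5$. For $k=0,1,\dots$:
>
> 1. *Minimization.* Compute $\beta_{k+1}$ by (4). Set $\delta_k=T(\beta_{k+1}-\beta_k)$ and $\omega_k=L^2\|\delta_k\|^2/(16\rho^2)$. If $\omega_0>16n$, abort.
> 2. *Majorization.* Draw $b_k=\lceil K\max(1,\omega_k)\rceil$ independent copies of $Z(\beta_k,\beta_{k+1})$. Add their average to $v_k$ to obtain $v_{k+1}$.
> 3. If $\omega_k\le1$, return $(\beta_{k+1},v_{k+1})$.

> **Algorithm 2: MM-RELAY.**
>
> 1. *Initialization.* Start from $\beta=0$ and the exact gradient $v$. For $i=0,\dots,I$, replace $(\beta,v)$ by Descend$(t(0),\beta,v,2^{I-i-1}\varepsilon)$, and then replace $v$ by the exact gradient. Store the result as $(\beta_z,v_z)$ for $z=0$.
> 2. Visit the other nodes in lexicographic order. For a node $z$ with parent $z'$, set $(\beta_z,v_z)=$ Descend$(t(z),\beta_{z'},v_{z'},\varepsilon/2)$. If $z$ has level $J$, replace $v_z$ by the exact gradient.
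> 3. *Output.* Interpolate the $\beta_z$ as in Lemma 2.1(b).

### 3.3 Algorithmic Convergence & Complexity

**Theorem 3.1.** *Assume (A1), (A2) and $\kappa\le n$, and let $\mathcal L=\log(4nN/\alpha)$. For any $D_1,\dots,D_d$, with probability at least $1-\alpha$, MM-RELAY returns an $\varepsilon$-path at cost*

$$O\big(\mathcal L^5(n+N\sqrt{n\kappa})\big)\ \text{ if }d=1,\qquad O\big(\mathcal L^5(n+N^d\kappa)\big)\ \text{ if }d\ge2,$$

*using $O(\mathcal LN^d\kappa)$ minimization steps. The constants depend only on $d$.*

For optimality we use the standard incremental oracle. A **query** $(i,\beta)$ returns $f_i(\beta)$ and $\nabla f_i(\beta)$, and all other computation is free. Let $\mathcal F$ be the class of averages $f=n^{-1}\sum_if_i$ on $\mathbb R^p$ such that each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $f(0)-\inf f\le\Delta$. Define

$$\mathcal C=n+N\sqrt{n\kappa}+N^d\sqrt{\kappa\min(n,\kappa)}.$$

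**Theorem 3.2.** *Let $\Omega=\mathbb R^p$ and $n\ge1$.*

*(a) For any $p$, any $D_1,\dots,D_d$ and any $f\in\mathcal F$, an $\varepsilon$-path can be computed with probability at least $1-\alpha$ using $O(\mathcal C\log^5(4n\kappa N/\alpha))$ queries.*

*(b) Suppose $\kappa\ge1024$ and $N\ge80\sqrt d$. There are a dimension $p$ and matrices $D_1,\dots,D_d$ such that every randomized algorithm that returns an $\varepsilon$-path with probability at least $3/4$ for each $f\in\mathcal F$ needs $c_d\,\mathcal C$ queries in the worst case. Here $c_d>0$ depends only on $d$. The penalties can be taken to be a common multiple of the $\ell_1$ norms of $d$ blocks that partition the coordinates. For $d=1$ this is the ordinary lasso.*

When $\kappa\le n$ and $d\le2$, the cost is $\tilde O(n)$ as soon as $\varepsilon\ge\kappa\Delta/n$. By part (b), this threshold is sharp up to logarithmic factors. The threshold is statistically natural. For nonnegative smooth losses with $\Delta=f(0)$, it has the order of the usual stability bound on excess risk (Srebro et al., 2010).

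Strong convexity converts an $\varepsilon$-path into uniform coefficient error $\delta=\sqrt{2\varepsilon/\mu}$. For $d=1$ and fixed $\kappa$ and $\Delta/\mu$, error $\delta$ therefore costs $\tilde O(n+\sqrt n/\delta)$ individual gradients. The corresponding bound for MM-DUST is of order $n/\delta^2$.

### 3.4 Implementation Issues

**Range of tuning values.** The range $[\lambda_{\min},\lambda_{\max}]^d$ is covered by $\lceil\log_2(\lambda_{\max}/\lambda_{\min})\rceil^d$ runs with rescaled $D_j$. The same $\Delta$ serves for all of them. For $d=1$ the nodes are visited from the heavily penalized end, so a run can be stopped early.

**Running time for the lasso.** Let $d=1$, $T=I_p$ and $\Omega=\mathbb R^p$, and let $D_1$ be a multiple of $I_p$. Then (4) is soft thresholding, at a level found by sorting in $O(p\log p)$ operations. If $\kappa\le n$ and a draw takes $O(p)$ operations, the total running time is $\tilde O(p(n+N\sqrt{n\kappa}))$.

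**Losses that are only convex.** Suppose that the $f_i$ are convex and $L$-smooth, and that every $F_\lambda$ has a minimizer of norm at most $R$. Add $\varepsilon\|\beta\|^2/(2R^2)$ to each $f_i$. Theorem 3.2(a) then yields a $(3\varepsilon/2)$-path with $\kappa=1+LR^2/\varepsilon$.

## 4 Application to Logistic and Cox Regression

Rare or aggregated features make the design $X$ badly conditioned or singular. We remove this dependence by majorizing in the geometry of the design (Böhning and Lindsay, 1988) and sampling by leverage (Drineas et al., 2006). The two losses are

$$f(\beta)=\frac1n\sum_{i=1}^n\{\log(1+e^{x_i^\top\beta})-y_ix_i^\top\beta\},\qquad f(\beta)=\frac1n\sum_{s\in\mathcal D}\Big\{\log\sum_{i\in\mathcal R_s}e^{x_i^\top\beta}-x_s^\top\beta\Big\}.$$

In the first, $y_i\in\{0,1\}$. In the second, $\mathcal D$ is the set of events and $\mathcal R_s\ni s$ are the nested risk sets of right-censored data.

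A single Cox term involves a whole risk set, so sampling terms saves little. Achab et al. (2015) approximate these terms by Monte Carlo. We instead construct a bounded, exactly unbiased sampler that satisfies (A2).

**Theorem 4.1.** *Fix $B>0$ and $d\in\{1,2\}$. Let $X$ have rank $r\ge1$, and let the $D_j$ be arbitrary. Assume one of the following.*

*(a) The loss is logistic, $\Omega=\mathbb R^p$ and $n\ge re^B$. For each $\lambda\in[1,2]^d$, some minimizer of $F_\lambda$ satisfies $\|X\beta\|_\infty\le B$.*

*(b) The loss is the Cox loss and $n\ge4re^{8B}$. The set $\Omega\ni0$ is compact and convex, and $\|X\beta\|_\infty\le B$ on $\Omega$.*

*Then, for any $\tau>0$, after one matrix factorization and the associated preprocessing, a $(\tau/n)$-path can be computed with probability at least $1-\alpha$ by reading*

$$\tilde O\big(n\{1+(r/\tau)^{d/2}\}\big)$$

*rows of the data or of precomputed tables. The constants depend on $B$, but not on $X$ or the $D_j$.*

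The tolerance $\tau$ is on the scale of the unnormalized log-likelihood. The choice $\tau=r$ is the scale of a likelihood ratio statistic with $r$ degrees of freedom, and it needs only a polylogarithmic number of passes. For $d=1$, the choice $\tau=1$ needs $\tilde O(\sqrt r)$ passes, however large $n$ is. One pass per grid point would give order $\sqrt n$ passes.

## 5 Discussion

We have determined, up to logarithmic factors, how many individual gradients are needed for a uniformly accurate generalized lasso path with a smooth, strongly convex finite-sum loss. When $\kappa\le n$, the amortized cost of a grid point is $\sqrt{n\kappa}$ for one tuning parameter and $\kappa$ for two or more.

The results have three limitations. First, they count accesses to the loss and assume exact minimization steps. For a complicated structural matrix those steps may dominate the running time, and we have not analyzed their replacement by a fixed number of stagewise dual updates. Second, Theorem 3.2(b) concerns general smooth losses given by an oracle. We do not claim that Theorem 4.1 is optimal for the logistic or Cox loss, whose higher derivatives could be exploited. Third, the constants in the algorithm were chosen for the proofs, and we report no numerical experiments.

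## References

Achab, M., Guilloux, A., Gaïffas, S., and Bacry, E. (2015). SGD with variance reduction beyond empirical risk minimization. arXiv:1510.04822.

Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A., and Sridharan, K. (2020). Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*.

Böhning, D. and Lindsay, B. (1988). Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Statist. Math.* 40.

Carlon, A., Espath, L., Lopez, R., and Tempone, R. (2020). Multi-iteration stochastic optimizers. arXiv:2011.01718.

Chen, J. and Chen, K. (2025). Majorization-minimization dual stagewise algorithm for generalized lasso. arXiv:2501.02197.

Dong, Q., Grigas, P., and Gupta, V. (2025). Beyond discretization: Learning the optimal solution path. *AISTATS*.

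Drineas, P., Mahoney, M., and Muthukrishnan, S. (2006). Sampling algorithms for $\ell_2$ regression and applications. *SODA*.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Giesen, J., Müller, J., Laue, S., and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NIPS*.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.

Lan, G., Li, Z., and Zhou, Y. (2019). A unified variance-reduced accelerated gradient method for convex optimization. *NeurIPS*.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H., and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30.

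Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *ICML*.

Mavrothalassitis, I., Skoulakis, S., Dadi, L., and Cevher, V. (2024). Efficient continual finite-sum minimization. *ICLR*.

Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. (2019). Safe grid search with optimal complexity. *ICML*.

Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Schmidt, M., Le Roux, N., and Bach, F. (2017). Minimizing finite sums with the stochastic average gradient. *Math. Program.* 162.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*.

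Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso. *Ann. Statist.* 39.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NIPS*.

Yan, X. and Bien, J. (2021). Rare feature selection in high dimensions. *J. Amer. Statist. Assoc.* 116.

Zhou, H. and Wu, Y. (2014). A generic path algorithm for regularized statistical estimation. *J. Amer. Statist. Assoc.* 109.

Zhou, Q. (2026). Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

---

# Supplement

## A Proof of Lemma 2.1

**(a)** Let $\Lambda=\Lambda_t(\beta)$ and $q_t(\lambda)=\lambda^\top g(\beta)-\frac\Delta2\|\lambda-t\|^2$. This function is $\Delta$-strongly concave and is maximized over $[1,2]^d$ at $\Lambda$. Hence, for $\lambda\in[1,2]^d$,

$$q_{t'}(\lambda)-q_{t'}(\Lambda)\le-\tfrac\Delta2\|\lambda-\Lambda\|^2+\Delta(\lambda-\Lambda)^\top(t'-t)\le\tfrac\Delta2\|t-t'\|^2.$$

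It follows that

$$P_{t'}(\beta)\le F_\Lambda(\beta)-\tfrac\Delta2\|\Lambda-t'\|^2+\tfrac\Delta2\|t-t'\|^2.$$

By (2), $\inf_\Omega P_{t'}\ge V(\Lambda)-\frac\Delta2\|\Lambda-t'\|^2$. Subtracting proves (a).

**(b)** Abbreviate $\Lambda_t=\Lambda_t(\beta_t)$ and $g_t=g(\beta_t)$. Accuracy gives

$$\Lambda_t^\top g_t\le f(0)+\eta-f(\beta_t)\le2\Delta,$$

so every entry of $g_t$ lies in $[0,2\Delta]$. Thus $(\Lambda_t)_j=1$ when $t_j=-1$, and $(\Lambda_t)_j=2$ when $t_j=2$. By the Poincaré–Miranda theorem, the multilinear interpolant of $t\mapsto\Lambda_t$ maps $[-1,2]^d$ onto $[1,2]^d$. This gives the weights. They can be found by solving a linear feasibility problem on each cell.

Since $\Pi$ is firmly nonexpansive,

$$\|\Lambda_t-\Lambda_{t'}\|^2\le(\Lambda_t-\Lambda_{t'})^\top\{t-t'+(g_t-g_{t'})/\Delta\}.$$

For two corners of one cell, this implies

$$-(\Lambda_t-\Lambda_{t'})^\top(g_t-g_{t'})\le\Delta\|t-t'\|^2/4\le d\Delta h^2/4.$$

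Convexity of $F_\lambda$ and concavity of $V$ now give

$$\begin{aligned}F_\lambda\Big(\sum_tw_t\beta_t\Big)&\le\sum_tw_tF_{\Lambda_t}(\beta_t)+\sum_tw_t(\lambda-\Lambda_t)^\top g_t\\&\le V(\lambda)+\eta-\frac12\sum_{t,t'}w_tw_{t'}(\Lambda_t-\Lambda_{t'})^\top(g_t-g_{t'})\\&\le V(\lambda)+\eta+d\Delta h^2/8.\qquad\square\end{aligned}$$

## B Convergence and Complexity Results for MM-RELAY

### B.1 One Call of Algorithm 1

Write $\nabla_k=\nabla\phi(T\beta_k)$. By Jensen's inequality, (A2) implies that $\phi$ is $L$-smooth on $T\Omega$ and that $\|\nabla_{k+1}-\nabla_k\|^2\le L(\nabla_{k+1}-\nabla_k)^\top\delta_k$. In particular,

$$\|\nabla_{k+1}-\nabla_k-L\delta_k\|\le L\|\delta_k\|. \tag{5}$$

The penalty $\psi_t$ is a continuously differentiable function of $g(\beta)$, with gradient $\Lambda_t(\beta)$. Therefore $\psi_t$ and $\Lambda^\top g$, where $\Lambda=\Lambda_t(\beta_{k+1})$, have the same directional derivatives at $\beta_{k+1}$. Let $H$ denote either of these two convex functions. Optimality in (4) gives

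$$H(\beta)\ge H(\beta_{k+1})-(v_k+L\delta_k)^\top T(\beta-\beta_{k+1})\qquad\text{for all }\beta\in\Omega. \tag{6}$$

The first lemma holds on every sample path, whatever the error in $v_0$. Its one-step inequality is a pathwise, proximal form of an estimate of Nguyen et al. (2017).

**Lemma B.1.** *Let $Z_{k1},\dots,Z_{kb_k}$ be the draws at step $k$ of a call. Then*

$$\sum_k\sum_{l=1}^{b_k}\|Z_{kl}/b_k\|^2\le\frac{16\rho^2}{K}\{2+\log\max(1,\omega_0)\}.$$

*Proof.* Let $\bar Z_k$ be the average of the draws at step $k$, and let $a_k$ be the average of their squared norms. Step $k$ contributes $a_k/b_k$ to the sum. By (A2),

$$\|\bar Z_k\|^2\le a_k\le L\bar Z_k^\top\delta_k,\qquad a_k\le L^2\|\delta_k\|^2=16\rho^2\omega_k.$$

So every step contributes at most $16\rho^2/K$.

Suppose that step $k+1$ is executed. With $H=\psi_t$, apply (6) at step $k$ to $\beta_{k+2}$, and at step $k+1$ to $\beta_{k+1}$. Adding the two inequalities gives $L\|\delta_{k+1}\|^2\le(L\delta_k-\bar Z_k)^\top\delta_{k+1}$. Hence

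$$L^2\|\delta_{k+1}\|^2\le\|L\delta_k-\bar Z_k\|^2\le L^2\|\delta_k\|^2-a_k,$$

that is, $a_k\le16\rho^2(\omega_k-\omega_{k+1})$. If $\omega_k$ and $\omega_{k+1}$ both exceed 1, then

$$\frac{a_k}{b_k}\le\frac{16\rho^2}K\Big(1-\frac{\omega_{k+1}}{\omega_k}\Big)\le\frac{16\rho^2}K\log\frac{\omega_k}{\omega_{k+1}}.$$

These terms telescope. By the stopping rule, there are at most two other steps. $\square$

**Lemma B.2.** *Let $P_t(\beta_0)-\inf_\Omega P_t\le\Gamma$ and $W=25\kappa\Gamma/(8\eta)$.*

*(a) If $\|v_0-\nabla_0\|\le\rho$, then $\omega_0\le\max(1,W)$.*

*(b) Suppose the call does not abort and $\|v_k-\nabla_k\|\le\rho$ throughout. Then it returns a point that is $\eta$-accurate at $t$. It uses at most $2K(W+1)$ draws and $O(\kappa\log(2+W))$ minimization steps.*

*Proof.* Suppose $\|v_k-\nabla_k\|\le\rho$. Smoothness of $\phi$ and (6) at $\beta=\beta_k$ give

$$P_t(\beta_k)-P_t(\beta_{k+1})\ge\frac L2\|\delta_k\|^2-\rho\|\delta_k\|.$$

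If $\omega_k>1$, then $\rho<L\|\delta_k\|/4$, so

$$P_t(\beta_k)-P_t(\beta_{k+1})\ge\frac L4\|\delta_k\|^2=\frac{8\eta\,\omega_k}{25\kappa}. \tag{7}$$

Taking $k=0$ proves (a). Under the hypothesis of (b), summing (7) gives $\sum_{k:\omega_k>1}\omega_k\le W$. Hence the call stops, and the number of draws is at most $2K(W+1)$.

Let $\xi=\nabla_{k+1}-v_k-L\delta_k$. By (5),

$$\|\xi\|\le L\|\delta_k\|+\rho\le5\rho\max(1,\sqrt{\omega_k}).$$

Adding the strong convexity inequality for $\phi$ to (6) yields

$$(f+H)(\beta_{k+1})-\inf_\Omega(f+H)\le\frac{\|\xi\|^2}{2\mu}\le\eta\max(1,\omega_k). \tag{8}$$

At the last step, (8) with $H=\Lambda^\top g$ is the asserted accuracy.

At the earlier steps, (7) and (8) with $H=\psi_t$ show that the gap of $P_t$ is divided by at least $1+8/(25\kappa)$. By (7), such a step starts from a gap of at least $8\eta/(25\kappa)$. This bounds the number of steps. $\square$

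### B.2 A Concentration Inequality

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Let $(M_k)$ be a martingale in a Euclidean space, started at zero. Suppose its increments have norm at most $a$ and their conditional second moments sum to at most $b^2$. Then

$$\mathbb P\Big(\sup_k\|M_k\|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{2b^2+2ax/3}\Big\}.$$

**Lemma B.3.** *Let $Y_1,Y_2,\dots$ be adapted random vectors with $\sum_i\|Y_i\|^2\le\sigma^2$ almost surely. Let $M_k=\sum_{i\le k}(Y_i-\mathbb E_{i-1}Y_i)$. For $u\ge1$,*

$$\mathbb P\Big(\sup_k\|M_k\|>4\sigma u\Big)\le3e^{-u}.$$

*Proof.* Put $X_i=\|Y_i\|^2/\sigma^2$ and $A_k=\sum_{i\le k}\mathbb E_{i-1}X_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(A_k/2-\sum_{i\le k}X_i)$ is a supermartingale. By Ville's inequality, $A_\infty\le2(1+u)\le4u$ except with probability $e^{-u}$.

Stop $M$ just before the predictable process $A$ exceeds $4u$. Pinelis's inequality with $a=2\sigma$, $b^2=4u\sigma^2$ and $x=4\sigma u$ bounds the remaining probability by $2e^{-6u/5}$. $\square$

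### B.3 Proof of Theorem 3.1

**Gradient errors.** Fix a call of Algorithm 1, and trace its initial gradient estimate back through parents to the most recent exact gradient. Levels increase strictly along this chain until level $J$ is reached. The chain therefore contains at most $J+1$ calls, and they all use the same $\rho$.

Along the chain, the error $v_k-\nabla_k$ is the martingale of Lemma B.3, with the vectors $Z_{kl}/b_k$ as the $Y_i$. By Lemma B.1 and the abort rule, we may take

$$\sigma^2=(J+1)\frac{16\rho^2}K\{2+\log(16n)\}=\frac{\rho^2}{16u^2}.$$

There are at most $I+1+(Q+1)^d$ calls. By a union bound, with probability at least $1-\alpha$, every gradient error in every call is at most the $\rho$ of that call. We work on this event.

**Accuracy.** We show by induction that no call aborts and that each call returns a point of the requested accuracy.

Since $\psi_t(\beta)\ge\psi_t(0)$, the gap of $P_t$ at the origin is at most $\Delta\le2^I\varepsilon$. By Lemma 2.1(a) with $t'=t$, each later initialization call also starts with a gap of at most twice its $\eta$. Hence $W\le7\kappa$ in all initialization calls.

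The mesh $h=3/Q$ satisfies $d\Delta h^2\le4\varepsilon$. At a node of level $\ell$, Lemma 2.1(a) therefore gives

$$\Gamma\le\frac\varepsilon2+2\cdot4^\ell\varepsilon,\qquad W\le16\kappa4^\ell\le16n.$$

In both cases, Lemma B.2(a) excludes an abort and Lemma B.2(b) gives the accuracy. Finally, Lemma 2.1(b) with $\eta=\varepsilon/2$ shows that the output is an $\varepsilon$-path.

**Cost.** At most $(2Q/2^\ell)^d$ nodes have level $\ell$. The total cost is therefore bounded by a constant times

$$(I+1)(n+K\kappa)+K\kappa\sum_{\ell=0}^J\Big(\frac Q{2^\ell}\Big)^d4^\ell+n\Big(\frac Q{2^J}\Big)^d.$$

For $d=1$, the middle term is at most $2K\kappa Q2^J\le2KQ\sqrt{n\kappa}$. For $d\ge2$, it is at most $(J+1)K\kappa Q^d$.

The last term equals $n$ if $2^J=Q$. Otherwise $4^J>n/(4\kappa)$. It is then at most $2Q\sqrt{n\kappa}$ for $d=1$, and at most $4\kappa Q^d$ for $d\ge2$.

Since $Q=O(N)$, $K=O(\mathcal L^4)$ and $I,J=O(\mathcal L)$, the cost bound follows. The number of minimization steps follows from Lemma B.2(b). $\square$

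### B.4 Proof of Theorem 3.2(a)

For $\kappa\le n$, apply Theorem 3.1. Each draw takes two queries.

For $\kappa>n$ we use Theorem 2 of Lan et al. (2019). It applies to a $\mu$-strongly convex average of $n$ convex $L$-smooth functions plus a convex penalty. From an initial gap at most $\Gamma$, it reaches expected gap $\eta\le\Gamma$ with $O((n+\sqrt{n\kappa})\log(2n\kappa\Gamma/\eta))$ queries.

Apply it to $P_t$ at each of the $(Q+1)^d$ nodes, starting at zero, with $\eta=\alpha\varepsilon/\{2\kappa(Q+1)^d\}$. By Markov's inequality, all gaps are at most $\varepsilon/(2\kappa)$ with probability at least $1-\alpha$.

Now take one step (4) with the exact gradient at each node. It decreases $P_t$ by at least $L\|\delta\|^2/2$, so $L\|\delta\|^2\le\varepsilon/\kappa$. By (5) and the first inequality in (8), the new point has accuracy $L^2\|\delta\|^2/(2\mu)\le\varepsilon/2$. Lemma 2.1(b) gives an $\varepsilon$-path, and the total cost is $O(N^d\sqrt{n\kappa}\log(4n\kappa N/\alpha))$. $\square$

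## C Proof of Theorem 3.2(b)

### C.1 Reductions

Rescaling $f$ and $\beta$ preserves $\kappa$ and $N$. We may therefore take $L=2$ and $\mu=2/\kappa$, and give $\varepsilon$ any convenient value.

We construct three finite families of losses in variables $(s,w)$, with $s\in\mathbb R^d$. The penalty is $\sum_j\lambda_j|s_j|$ with $\lambda\in[\lambda_0,2\lambda_0]^d$. For each family, we show that a deterministic algorithm with too few queries has error above $2\varepsilon$ at some $\lambda$, with probability above $1/4$ over a uniformly random member. By Yao's principle, this gives a lower bound for randomized algorithms.

To pass to block lasso penalties, replace $s_j$ by a block $b_j\in\mathbb R^m$ and put $s_j=\mathbf 1^\top b_j/\sqrt m$. Add to every $f_i$ the squared distances of the $b_j$ from the constant vectors. The parameters $L,\mu,\Delta$ are unchanged. Use the penalty

$$\frac1{\sqrt m}\Big(\lambda_1\|w\|_1+\sum_j\lambda_j\|b_j\|_1\Big).$$

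The new objective is at least the old one. Its minimum exceeds the old minimum by at most $2\lambda_0\|w^*\|_1/\sqrt m$, where $(s^*,w^*)$ is the old solution. These solutions are uniformly bounded, so the excess is at most $\varepsilon$ for large $m$. An $\varepsilon$-path for the new problem thus gives a $2\varepsilon$-path for the old one.

It remains to prove separate lower bounds for the three terms of $\mathcal C$. When $\kappa>n$, the second term is at most the third, so we need the second only for $\kappa\le n$. Auxiliary symbols below are local to each subsection.

### C.2 The Term $n$

Take $\varepsilon=1$, $\lambda_0=1$ and $w\in\mathbb R$. Let

$$f_i=\|s\|^2+w^2-\sigma\sqrt{12}\,n\,w\,\mathbb 1\{i=i_0\},$$

where the index $i_0$ and the sign $\sigma$ are uniform. The minimum of $F_\lambda$ is $-3$, and any point with $\sigma w\le0$ has gap at least 3. An algorithm with at most $n/4$ queries misses $i_0$ with probability at least $3/4$. Its output is then independent of $\sigma$, so it fails with probability at least $3/8$.

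### C.3 The Term $N\sqrt{n\kappa}$ for $\kappa\le n$

**Construction.** Take $\varepsilon=1$ and $\lambda_0=N/2$. Form $q=\lfloor\kappa/8\rfloor$ disjoint groups, each containing $m=\lfloor n/q\rfloor$ components. Then $qm\ge n/2$.

Fix a smooth function $\chi$ supported in $(-1,1)^2$, with Hessian of norm at most $1/2$, such that $\chi(x,y)=\gamma y$ on $[-\frac12,\frac12]^2$. Here $\gamma\in(0,\frac12]$ is an absolute constant. Put

$$h=100\sqrt m/\gamma,\qquad J=\lfloor\lambda_0/(2h)\rfloor,\qquad a_c=(2c-1)h\quad(1\le c\le J).$$

If $J=0$, then $N\sqrt{n\kappa}=O(n)$ and Section C.2 suffices. So assume $J\ge1$.

Let $w\in\mathbb R^q$, and let $\xi_{ic}$ be independent uniform signs. For $i$ in group $a$, define

$$f_i=\tfrac12\|s\|^2-2\lambda_0s_1+\tfrac12w_a^2+h^2\sum_{c=1}^J\xi_{ic}\,\chi\Big(\frac{s_1-a_c}h,\frac{w_a}h\Big).$$

Components outside the groups consist of the first two terms only.

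The bumps have disjoint supports. Hence each grouped $f_i$ has Hessian between $\frac12I$ and $\frac32I$ in the variables $(s,w_a)$. The average $f$ is strongly convex with modulus $1/(4q)\ge\mu$. Also $f\ge s_1^2/4-2\lambda_0s_1\ge-N^2$ and $f(0)=0$. Thus $f\in\mathcal F$.

At $\lambda_1=2\lambda_0-a_c$, the stationarity conditions give the solution

$$s^*=(a_c,0,\dots,0),\qquad w_a^*=-\frac{\gamma h}mS_a,\qquad S_a=\sum_{i\text{ in group }a}\xi_{ic}.$$

**Unrevealed signs.** The answer to a query depends on at most one sign, which is determined by the query. We reveal that sign to the algorithm. After at most $Jqm/2$ queries, some $c$ has $U=\sum_au_a\ge qm/2$ unrevealed signs, where $u_a$ counts those in group $a$. Given the history, these signs are independent and uniform.

A sum of $u\ge1$ uniform signs has atoms spaced by 2, each of mass at most $\min(1/2,u^{-1/2})$. It therefore lies at distance at least $\sqrt u/8$ from any prescribed number with probability at least $1/2$.

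Write the output at this tuning value as $w_a=-\gamma h\hat S_a/m$. The variable

$$\sum_au_a\mathbb 1\{(S_a-\hat S_a)^2\ge u_a/64\}$$

is at most $U$ and has conditional mean at least $U/2$. So it is at least $U/4$ with probability at least $1/3$. On that event, strong convexity bounds the gap below by

$$\frac1{8q}\cdot\frac{\gamma^2h^2}{m^2}\cdot\frac{qm}{512}=\frac{10^4}{4096}>2.$$

More than $Jqm/2\ge Jn/4$ queries are therefore needed. Since $m\le16n/\kappa$ and $J\ge N/(8h)$, this is at least a constant times $N\sqrt{n\kappa}$.

### C.4 The Term $N^d\sqrt{\kappa\min(n,\kappa)}$

We use the smoothed maximum of affine functions of Guzmán and Nemirovski (2015), split over components as in Woodworth and Srebro (2016). We place an independent instance at each point of a tuning grid, in such a way that one query advances only boundedly many instances.

**Construction.** Take $\varepsilon=1/16$, and set

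$$k=\min(n,\lfloor\kappa/1024\rfloor),\qquad M=\big\lfloor\sqrt{\kappa/(1024k)}\big\rfloor,\qquad J=\lfloor N/(80\sqrt d)\rfloor,$$

$$\lambda_0=12J,\qquad G=\frac1{4\sqrt M},\qquad R=\frac{2\sqrt M}G=8M.$$

Form $k$ groups of $m=\lfloor n/k\rfloor$ components each, so that $km\ge n/2$. Group $a$ has its own block $w_a$ of variables. For each cell $c\in\{1,\dots,J\}^d$ and each $j\le M$, this block contains a separate pool of $P$ coordinates, where $P$ will be large. Independently for each pool, choose one coordinate $\pi(a,c,j)$ uniformly.

For $c\in\mathbb Z^d$, let

$$A_c(s)=4c^\top s-2\|c\|^2=2\|s\|^2-2\|s-c\|^2.$$

Let $H_a(s,w_a)$ be the maximum of the **base function**

$$\max_{c\in\mathbb Z^d}A_c(s)-2+2G(\|w_a\|-R)_+$$

and the **pieces**

$$A_c(s)+Gw_{a,\pi(a,c,j)}-j/M,\qquad c\in\{1,\dots,J\}^d,\quad 1\le j\le M.$$

The function $H_a$ is finite and convex, and it is $2G$-Lipschitz in $w_a$. Its Moreau envelope

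$$E_a(x)=\min_y\{H_a(y)+\tfrac12\|x-y\|^2\}$$

is convex and 1-smooth. For $i$ in group $a$, define

$$f_i=E_a(s,w_a)+\frac\mu2(\|s\|^2+\|w\|^2)-2\lambda_0\mathbf 1^\top s.$$

For components outside the groups, replace $E_a$ by the envelope of $\max_cA_c(s)-2$.

Passing to the envelope lowers an affine function by half its squared slope. Put $\bar A_c(s)=4c^\top s-10\|c\|^2$. Every envelope above is at least $\bar A_c-2$ for all $c\in\mathbb Z^d$. For each cell $c$, the last piece gives the stronger bound

$$E_a\ge\bar A_c(s)-2+\big(1-G^2/2+Gw_{a,\pi(a,c,M)}\big)_+. \tag{9}$$

Taking $c=6J\mathbf 1$ in the first bound gives $f\ge-360dJ^2-2$. Also $f(0)\le0$. Since $\Delta=N^2/16\ge400dJ^2$, we have $f\in\mathcal F$.

**The optimal value.** For a cell $c$, choose

$$\lambda=2\lambda_0\mathbf 1-(4+5\mu)c\in[\lambda_0,2\lambda_0]^d.$$

The function

$$\Phi(s)=\bar A_c(s)-2+\frac\mu2\|s\|^2+(\lambda-2\lambda_0\mathbf 1)^\top s$$

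is minimized at $s^*=5c$. Let $w_a^*$ equal $-2/G$ on the $M$ coordinates $\pi(a,c,j)$ and zero elsewhere. Then $\|w_a^*\|=R$ and $H_a(c,w_a^*)=A_c(c)-2$. Choosing $y=(c,w_a^*)$ in the envelope gives $E_a(s^*,w_a^*)\le\bar A_c(s^*)-2$. The same bound holds for the ungrouped components. Therefore

$$V(\lambda)\le\Phi(s^*)+\frac\mu2kR^2\le\Phi(s^*)+\frac1{16}.$$

Combining this with (9) and $|s_j|\ge s_j$, we obtain, for every $(s,w)$,

$$F_\lambda(s,w)-V(\lambda)\ge\frac\mu2\|w\|^2+\frac mn\sum_{a=1}^k\big(1-G^2/2+Gw_{a,\pi(a,c,M)}\big)_+-\frac1{16}. \tag{10}$$

**A simulated oracle.** For each pair $(a,c)$, the coordinates $\pi(a,c,1),\pi(a,c,2),\dots$ will be revealed in this order. Consider a query to group $a$, with relevant variables $x=(s,w_a)$. The simulated oracle proceeds as follows.

1. Let $H^-$ be the maximum of the base function and the pieces revealed so far. Let $y^-$ minimize $H^-+\frac12\|x-\cdot\|^2$.
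2. Call a cell $c$ **near** if $\|c-y_s^-\|\le3+\sqrt d$. In each near cell, reveal the next coordinate if one remains.
3. Let $H^+$ include the new pieces, with corresponding minimizer $y^+$. Answer with $H^+$ in place of $H_a$.

One query reveals at most $C_d=(7+2\sqrt d)^d$ coordinates. Given the simulated history, the unrevealed coordinates are independent and uniform in their pools.

Let $R'=2R+2/G$. Call the query **good** if $\|w_a\|>R'+2G$, or if $|w_{a,\pi}|\le G$ for every previously unrevealed chosen coordinate $\pi$. A vector of norm at most $R'+2G$ has at most $(R'+2G)^2/G^2$ entries larger than $G$ in absolute value. So a query fails to be good with probability at most $(R'+2G)^2/(G^2P)$.

*Claim: a good query receives the true answer.* Since $H_a\ge H^+$, it suffices to show that $H_a(y^+)=H^+(y^+)$. The two envelopes then have the same minimizer at $x$, hence the same value and gradient.

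By the Lipschitz bound, $\|y_w^\pm-w_a\|\le2G$. If $\|w_a\|>R'+2G$, then $\|y_w^+\|>R'$. The base function then exceeds $\max_cA_c(y_s^+)+G\|y_w^+\|$ at $y^+$, so it dominates every piece.

Otherwise, at each of the points $y=y^\pm$, every previously unrevealed piece is within $3G^2<1/(4M)$ of $A_c(y_s)-j/M$. In particular, it is at most $A_c(y_s)$. Hence $H^+(y^-)\le H^-(y^-)+2$. Strong convexity of $H^-+\frac12\|x-\cdot\|^2$, together with $H^-\le H^+$, gives $\|y^+-y^-\|\le2$. There are now two cases for a piece that is still unrevealed.

- If its cell is near, it lies below the piece just revealed in that cell, because their offsets differ by at least $1/M$.
- If its cell $c$ is not near, then $\|c-y_s^+\|>1+\sqrt d$. Some lattice point is within $\sqrt d/2$ of $y_s^+$, so $A_c(y_s^+)\le\max_{c'}A_{c'}(y_s^+)-2$. The piece is therefore at most the base function.

This proves the claim.

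**Conclusion.** Run an algorithm with at most $kMJ^d/(2C_d)$ queries against the simulated oracle. Some cell $c$ has at most $kM/2$ revealed coordinates. For this cell, $\pi(a,c,M)$ is unrevealed in at least $k/2$ groups. Consider the output $(s,w)$ at the tuning value associated with $c$.

If $\|w\|^2\ge\kappa$, then (10) gives a gap of at least $15/16$. Otherwise, with probability at least $1-\kappa/(G^2P)$, all these unrevealed coordinates of $w$ are at most $G$ in absolute value. Then (10) gives a gap of at least

$$\frac14\Big(1-\frac{3G^2}2\Big)-\frac1{16}\ge\frac{21}{128}>2\varepsilon.$$

As $P\to\infty$, all queries are good with probability tending to one, and the simulated run then coincides with the true run. For large $P$, more than $kMJ^d/(2C_d)$ queries are thus needed. Finally, $kM$ is at least an absolute constant times $\sqrt{\kappa\min(n,\kappa)}$, and $J\ge N/(160\sqrt d)$. This proves Theorem 3.2(b). $\square$

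## D Proof of Theorem 4.1

We verify (A1) and (A2) with $\kappa=O(r)$, $\kappa\le n$ and $\Delta=O(1)$, where the constants depend on $B$. Theorem 3.1 with $\varepsilon=\tau/n$ then gives the result. If $\tau/n>\Delta$, the constant path $\beta=0$ already suffices.

In both models, $Z=AT(\beta'-\beta)$ for a random symmetric matrix $A$ with $0\preceq A\preceq LI$. This implies the inequality in (A2).

### D.1 Logistic Regression

Let $a(z)=\log(1+e^z)$. Let $a_B$ be the twice continuously differentiable function that equals $a$ on $[-B,B]$ and has second derivative $a''(B)$ outside this interval. Since $a''$ decreases in $|z|$, we have

$$a_B\ge a,\qquad e^{-B}/4\le a_B''\le1/4.$$

Replacing $a$ by $a_B$ does not decrease $F_\lambda$. By the assumption on the minimizers, it does not change $V(\lambda)$. Thus an $\varepsilon$-path for the modified loss is also one for the logistic loss. We may take $\Delta=\log2$.

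Factor $X=\tilde XT$ with $\tilde X^\top\tilde X=nI_r$. The modified loss has the form $\phi(T\beta)$, and (A1) holds with $\mu=e^{-B}/4$. Draw $i$ with probability $\|\tilde x_i\|^2/(nr)$, and put

$$Z=r\,\{a_B'(x_i^\top\beta')-a_B'(x_i^\top\beta)\}\,\frac{\tilde x_i}{\|\tilde x_i\|^2}.$$

This vector is unbiased. By the mean value theorem it has the required form, with $L=r/4$. Hence $\kappa=re^B$.

### D.2 Cox Regression

**Strong convexity.** On $\Omega$, each term of the loss differs from its value at zero by at most $2B$. So we may take $\Delta=2B$. Put $m_0=e^{-2B}$ and $W_i=e^{x_i^\top\beta-B}\in[m_0,1]$. Let $m_s$ be the mean of $W_i$ over $\mathcal R_s$. Writing each covariance as an average over pairs gives

$$\nabla^2f(\beta)=\frac1{2n}\sum_{s\in\mathcal D}\frac1{|\mathcal R_s|^2}\sum_{i,j\in\mathcal R_s}\frac{W_iW_j}{m_s^2}(x_i-x_j)(x_i-x_j)^\top. \tag{11}$$

Choose $T$ of full row rank $r'\le r$ with $T^\top T=\nabla^2f(0)$. If $r'=0$, the loss is constant and there is nothing to prove. Put $\tilde x_i=(T^+)^\top x_i$ and $z_{ij}=\tilde x_i-\tilde x_j$.

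By (11), all differences $x_i-x_j$ within a risk set lie in the row space of $T$. The loss depends only on these differences. Thus $f(\beta)=\phi(T\beta)$, where $\phi$ is the Cox loss with covariates $\tilde x_i$, and $\nabla^2\phi(0)=I_{r'}$. Since $W_iW_j/m_s^2\ge m_0^2$, (A1) holds with $\mu=e^{-4B}$.

**A bounded estimate of $1/m_s$.** We use a randomly truncated geometric series; see Lyne et al. (2015) for this device. Let $q=1-m_0/2$, and draw an integer $G\ge0$ with $\mathbb P(G\ge k)=q^k$. Independently, draw $i_1,\dots,i_G$ uniformly from $\mathcal R_s$. Set

$$Y=\sum_{k=0}^G\prod_{l=1}^k\frac{1-W_{i_l}}q.$$

Then

$$\mathbb EY=\sum_{k\ge0}(1-m_s)^k=\frac1{m_s},\qquad 0\le Y\le\Big(1-\frac{1-m_0}q\Big)^{-1}\le\frac2{m_0}.$$

**The sampler.** Draw $U$ uniformly from $[0,1]$, and evaluate the weights $W_i$ at $\beta+U(\beta'-\beta)\in\Omega$. Draw a triple $(s,i,j)$, with $i,j\in\mathcal R_s$, with probability

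$$\frac{\|z_{ij}\|^2}{2nr'|\mathcal R_s|^2}.$$

These probabilities sum to $\operatorname{tr}\nabla^2\phi(0)/r'=1$. Take two conditionally independent copies $Y,Y'$ of the estimate of $1/m_s$, and put

$$Z=r'\,W_iW_j\,YY'\,\frac{z_{ij}z_{ij}^\top}{\|z_{ij}\|^2}\,T(\beta'-\beta).$$

By (11),

$$\mathbb EZ=\int_0^1\nabla^2\phi\big(T\beta+xT(\beta'-\beta)\big)T(\beta'-\beta)\,dx=\nabla\phi(T\beta')-\nabla\phi(T\beta).$$

Thus (A2) holds with $L=4re^{4B}$, and $\kappa=4re^{8B}$.

**Rows read.** Sort the subjects by time, so that each risk set is an interval. Store the cumulative sums of $\tilde x_i$ and $\|\tilde x_i\|^2$, and the cumulative marginal probabilities of the events $s$.

Given $s$, the probability of $i$ is proportional to $\sum_{j\in\mathcal R_s}\|\tilde x_i-\tilde x_j\|^2$. Given $(s,i)$, the probability of $j$ is proportional to $\|\tilde x_i-\tilde x_j\|^2$. Partial sums of both weights are available from the stored table. Bisection therefore draws the triple with $O(\log n)$ reads.

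The estimates $Y$ and $Y'$ each read a geometric number of rows. Among the first $m$ draws, these numbers are all $O(e^{2B}\log(4m/\alpha))$ with probability at least $1-\alpha/2$. An exact gradient takes $O(n)$ reads, again by cumulative sums. Applying Theorem 3.1 with failure probability $\alpha/2$ completes the proof. $\square$
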